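\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Generic KKT conditions for bilevel programming\\ without lower-level constraint qualifications:\\ a square-root bound on the number of multipliers}
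\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karush-Kuhn-Tucker (KKT) conditions for bilevel programs are usually derived from a problem qualification, such as partial calmness or the Subset Mangasarian-Fromovitz Condition. We study which KKT conditions a typical problem satisfies. We consider optimistic bilevel programs with smooth data, inequality constraints and $n$ upper-level variables. For data in a residual set of the Whitney topology, every local minimizer at which the lower level is inf-compact satisfies an explicit qualification condition. It then solves a KKT system whose second-order terms involve at most $\max\{1,\lfloor\sqrt{n-1}\rfloor\}$ lower-level Fritz John multipliers, each with its own adjoint vector. Neither convexity, nor a lower-level constraint qualification, nor continuity of the value function is assumed. For every $n\ge 8$ and suitable lower-level dimensions, the bound is attained on an open set of problems. The value function, KKT and combined reformulations provide at most one such multiplier. Thus, in these dimensions, no qualification condition that yields their stationarity systems can hold generically.
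\end{abstract}

\section{Introduction}
This paper is concerned with the optimistic bilevel program
\begin{equation}
\min_{x,y} F(x,y)\quad\text{s.t.}\quad G(x,y)\le 0,\quad y\in S(x)\coloneqq\argmin_z\{f(x,z)\mid g(x,z)\le 0\},\tag{BP}\label{BP}
\end{equation}
where $x\in\R^n$, $y\in\R^m$, the maps $G$ and $g$ have $p$ and $r$ components, and the data $D=(F,G,f,g)$ are of class $C^\infty$. With the lower-level value function $\varphi$, the problem can be written as
\begin{equation}
\min_{x,y} F(x,y)\quad\text{s.t.}\quad G(x,y)\le 0,\quad g(x,y)\le 0,\quad f(x,y)-\varphi(x)\le 0.\tag{LLVFR}\label{LLVFR}
\end{equation}
Standard constraint qualifications (CQs) fail for this reformulation \cite{YZ95}. KKT conditions are therefore obtained from \textit{problem qualifications}, which also depend on the objective. The classical one is partial calmness \cite{YZ95}. K\"aming, Fischer and Zemkoho \cite{KFZ} proposed another one, LLVFR-subMFC. It can hold when partial calmness does not, and it requires no structure of the lower level beyond Lipschitz continuity of the data and of $\varphi$. Their work leads to the question of how far such a program can be carried. Is there a qualification condition that holds at the local minimizers of a \textit{generic} problem \eqref{BP}, with no regularity imposed on the lower level, and which KKT system does it give?

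Whether solutions of generic problems avoid lower-level singularities is a question that goes back to Mirrlees \cite{Mi} and was studied in \cite{DGJ}. For $n=1$, the situation is understood. Jongen and Shikhman \cite{JS} describe the generic feasible set and the corresponding optimality criteria, and they point out the obstacles in higher dimensions. Also for $n=1$, Ke, Yao, Ye and Zhang \cite{KYYZ} prove that partial calmness is generic for a combined reformulation in the sense of \cite{YZ10}, in which lower-level stationarity is added to \eqref{LLVFR}. We refer to \cite{BYYZ} for a recent account. For arbitrary $n$, Jiang, He, Hong and Zhang \cite{JHHZ} show that the usual lower-level regularity conditions are prevalent at almost every $x$, but not at every $x$. This does not settle the question, since minimizers may lie in the exceptional set.

The known KKT systems differ in the second-order terms that they contain. The system for \eqref{LLVFR} has none. Those for the KKT reformulation and the combined reformulation have one, formed from one lower-level multiplier and one adjoint vector. We allow several such terms and call the least number needed the \textit{KKT rank} of a point. Generic means residual in the Whitney topology, and all results concern local minimizers at which the lower level is inf-compact. We prove the following.
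\begin{itemize}
\item For generic data, each such minimizer satisfies an explicit condition, the \textit{Rank Independence Condition (RIC)}, which yields a KKT system with unique multipliers (Theorems \ref{thm:ric} and \ref{thm:generic}). The lower level may be nonconvex, its constraints may depend on $x$ and need not satisfy any CQ, and coupling constraints are allowed.
\item For generic data, the KKT rank equals $\min\{k,\nu\}$, where $k$ and $\nu$ are the dimensions of the lower-level critical cone and of the cone of lower-level Fritz John multipliers. It is at most $\max\{1,\lfloor\sqrt{n-1}\rfloor\}$, regardless of $m$, $p$ and $r$ (Theorem \ref{thm:generic}).
\item For every $n\ge8$ and suitable $m$ and $r$, this bound is attained on an open set of problems. In these problems the lower-level solution at the minimizer is unique and satisfies the Mangasarian-Fromovitz CQ (MFCQ). Nevertheless, even weak stationarity of the combined reformulation fails (Theorem \ref{thm:sharp} and Corollary \ref{cor:sharp}).
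\end{itemize}
For $n\in\{5,6,7\}$ we do not decide whether the bound $2$ is attained.

Several ingredients have predecessors. Our treatment of competing lower-level solutions follows the idea of G\"unzel, Jongen and Stein \cite{GJS} for generalized semi-infinite programs. Deriving strict complementarity from a semialgebraic dimension count is familiar from \cite{DIL}. The perturbation in Lemma \ref{lem:tilt} is modeled on the regularization of the lower level by the upper-level objective \cite{De}. That second-order conditions may need several multipliers is known in nonlinear programming \cite{An}.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:ric} introduces the KKT rank and RIC, and Section \ref{sec:gen} proves genericity. In Section \ref{sec:comp} we draw the consequences for existing qualification conditions and state the lower bound, whose construction is carried out in the appendix.

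\section{Preliminaries}\label{sec:pre}
We write $\norm{\cdot}$ for the Euclidean norm, $B(x,\epsilon)$ for a closed ball and $T_X(x)$ for the contingent cone to a set $X$. A vector is \textit{positive} if all its entries are. We abbreviate $\xi=(x,y)$ and $g_0=f$, and $\nabla$ without a subscript refers to all variables. Let
\[
L(x,z,\lambda)\coloneqq\sum_{j=0}^r\lambda_jg_j(x,z),\qquad h_0(\xi,z)\coloneqq f(x,z)-f(x,y),\qquad h_j(\xi,z)\coloneqq g_j(x,z)\quad(j\ge1),
\]
and $h_\mu\coloneqq\sum_j\mu_jh_j$. Vectors indexed by a subset of $\{0,\dots,r\}$ are extended by zero.

Let $\bar\xi=(\bar x,\bar y)$ be feasible for \eqref{BP} and $I\coloneqq\{l\mid G_l(\bar\xi)=0\}$. We call $\bar\xi$ \textit{inf-compact} if, for some $\delta>0$, the set
\[
\{z\mid \exists\, x\in B(\bar x,\delta):\ g(x,z)\le0,\ f(x,z)\le f(\bar\xi)+\delta\}
\]
is bounded. In this case $S(\bar x)$ is compact. Moreover, if a sequence $\xi_t\to\bar\xi$ satisfies $g(\xi_t)\le0$ and $y_t\notin S(x_t)$, then along a subsequence there are points
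\begin{equation}\label{eq:better}
z_t\to z\in S(\bar x)\quad\text{with}\quad h_0(\xi_t,z_t)<0,\quad h_j(\xi_t,z_t)\le0\quad(j\ge1).
\end{equation}

For $z\in S(\bar x)$, the active set, the normalized Fritz John multipliers and the critical cone are
\begin{align*}
J(z)&\coloneqq\{j\in\{0,\dots,r\}\mid h_j(\bar\xi,z)=0\},\\
\Lambda(z)&\coloneqq\Big\{\lambda\in\R^{J(z)}_+\Bigm|\textstyle\sum_j\lambda_j=1,\ \nabla_yL(\bar x,z,\lambda)=0\Big\},\\
K(z)&\coloneqq\{d\mid\nabla_yg_j(\bar x,z)^\top d\le0\ \ \forall j\in J(z)\}.
\end{align*}
Always $0\in J(z)$, and $\Lambda(z)$ is a nonempty polytope. Lower-level MFCQ at $z$ means that $\lambda_0>0$ on $\Lambda(z)$. The \textit{second-order sufficient condition (SOSC)} at $z$ is
\[
\max_{\lambda\in\Lambda(z)}d^\top\nabla^2_{yy}L(\bar x,z,\lambda)d>0\qquad\forall d\in K(z)\setminus\{0\}.
\]
We call $z$ \textit{nondegenerate} if the linear independence CQ (LICQ), strict complementarity and SOSC hold at $z$. Then $\Lambda(z)=\{\mu\}$, and the optimal value of the lower level restricted to a small ball around $z$ is smooth near $\bar x$, with gradient $\nabla_xL(\bar x,z,\mu)/\mu_0$ at $\bar x$ \cite{Fi}.

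For $z=\bar y$ we simply write $J$, $\Lambda$ and $K$. Let $J_+$ be the union of the supports of the elements of $\Lambda$, let $J_0\coloneqq J\setminus J_+$, and put
\[
a_j\coloneqq\nabla_yg_j(\bar\xi),\qquad A(\xi)\coloneqq(\nabla_yg_j(\xi))_{j\in J_+},\qquad A\coloneqq A(\bar\xi),\qquad U\coloneqq\ker A,\qquad W\coloneqq\ker A^\top.
\]
We regard $\Lambda$ as a subset of $\R^{J_+}$. It contains a positive vector, so $U=\spn\Lambda$ and $K\subseteq W$. By Farkas' lemma, some $d\in K$ has $a_j^\top d<0$ for all $j\in J_0$, so $W=\spn K$. The \textit{type} of $\bar\xi$ is
\[
(k,\nu,\omega)\coloneqq(\dim W,\ \dim U,\ |J_0|).
\]
Note that $\rank A=m-k=|J_+|-\nu$.

By $W\otimes U$ we denote the space of matrices with columns in $W$ and rows in $U$. It is the normal space at $A$ to the manifold of matrices of rank $m-k$. To describe this manifold, split a matrix $A'$ near $A$ into blocks as a map $U\oplus U^\perp\to W\oplus W^\perp$. The Schur complement
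\[
\cS(A')\coloneqq A'_{11}-A'_{12}(A'_{22})^{-1}A'_{21}:U\to W
\]
vanishes exactly if $\rank A'=m-k$, and its derivative at $A$ is $\dot A\mapsto\dot A_{11}$.

\begin{lemma}\label{lem:growth}
Let $\phi_j(d)\coloneqq h_j(\bar\xi,\bar y+d)$ for $j\in J$.
\begin{enumerate}[label=(\alph*)]
\item If $\liminf_{d\to0}\max_j\phi_j(d)/\norm d^2>0$, then SOSC holds at $\bar y$.
\item Let SOSC hold at $\bar y$. Let tuples $\phi^i=(\phi^i_j)_{j\in J}$ converge in $C^2$ near $0$ to a tuple that agrees with $\phi$ up to second order at $0$. Assume that $\phi^i(0)=0$ and $\rank(\nabla\phi_j^i(0))_{j\in J_+}=m-k$. Then there is $\delta>0$ such that $\max_j\phi^i_j(d)\ge\delta\norm d^2$ on $B(0,\delta)$ for all large $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $d\in K\setminus\{0\}$ violates SOSC, linear programming duality gives $d'$ with $a_j^\top d'+\frac12d^\top\nabla^2\phi_j(0)d\le0$ for all $j\in J$. Then $\max_j\phi_j(td+t^2d')\le O(t^3)$ as $t\downarrow0$, a contradiction.

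(b) Otherwise, along a subsequence, there are $0\ne d^i\to0$ with $\max_j\phi_j^i(d^i)\le o(\norm{d^i}^2)$ and $d^i/\norm{d^i}\to d$. Then $d\in K$. Choose a positive $\lambda\in\Lambda$ with $c\coloneqq d^\top\nabla^2_{yy}L(\bar\xi,\lambda)d>0$. Since the rank is constant, there are positive $\lambda^i\to\lambda$ in $\R^{J_+}$ with $\sum_j\lambda_j^i\nabla\phi^i_j(0)=0$. Hence $\sum_j\lambda^i_j\phi^i_j(d^i)=(c/2+o(1))\norm{d^i}^2$, a contradiction.
\end{proof}

For fixed $n,m\ge1$ and $p,r\ge0$, a property is \textit{generic} if it holds on a residual set of data in the Whitney $C^\infty$ topology. Residual sets are dense. Let $\mathcal J_s$ be the space of jets of $D$ of some fixed order at distinct points $(x,y),(x,z^1),\dots,(x,z^s)$. It is the part of the multijet space that lies over a submanifold of the base. The multijet transversality theorem \cite[Theorem II.4.13]{GG} therefore gives the following.

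\begin{proposition}\label{prop:thom}
Given a submanifold of $\mathcal J_s$, the jet of a generic $D$, as a function of $(\xi,z^1,\dots,z^s)$, is transversal to it. In particular, it generically misses a given semialgebraic set of codimension larger than $n+m+sm$.
\end{proposition}

We also use standard facts on semialgebraic sets \cite{BCR}: closure under first-order definitions, the fiber dimension formula, semialgebraic selections, generic smoothness of semialgebraic maps, and Whitney stratifications compatible with a given subset.

\section{The Rank Independence Condition}\label{sec:ric}
We begin with the family of KKT systems to be studied.

\begin{definition}\label{def:rank}
The \textit{KKT rank} of a feasible point $\bar\xi$ is the least $\kappa\ge0$ for which
\begin{multline}\label{eq:kkt}
\nabla F(\bar\xi)+\sum_{l\in I}u_l\nabla G_l(\bar\xi)+\sum_{j\in J\setminus\{0\}}v_j\nabla g_j(\bar\xi)+\sum_iw_i\Big(\mu_0^i\nabla f(\bar\xi)-\big(\nabla_xL(\bar x,z^i,\mu^i),0\big)\Big)\\
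=\sum_{\alpha=1}^\kappa\nabla\big[\nabla_yL(\cdot,\lambda^\alpha)^\top d^\alpha\big](\bar\xi)
\end{multline}
holds with $u\ge0$, arbitrary $v$, finitely many $w_i\ge0$, $z^i\in S(\bar x)$ and $\mu^i\in\Lambda(z^i)$, and pairs $(\lambda^\alpha,d^\alpha)\in\Lambda\times\R^m$ satisfying $\lambda_j^\alpha a_j^\top d^\alpha=0$ for all $j\in J$. If there is no such $\kappa$, the KKT rank is infinite.
\end{definition}

In Section \ref{sec:comp} we will see that the usual systems correspond to $\kappa=0$ and $\kappa=1$. For a matrix $M$ with columns $M_j\in\R^m$, $j\in J_+$, let
\[
\Gamma(M)\coloneqq\sum_{j\in J_+}\nabla\big[\nabla_yg_j(\cdot)^\top M_j\big](\bar\xi).
\]
The right-hand side of \eqref{eq:kkt} is $\Gamma(\sum_\alpha d^\alpha(\lambda^\alpha)^\top)$, which explains the word rank.

\begin{definition}\label{def:ric}
The \textit{Rank Independence Condition (RIC)} holds at a feasible point $\bar\xi$ if the following three conditions are satisfied.
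\begin{enumerate}[label=(\roman*)]
\item SOSC holds at $\bar y$.
\item The set $S(\bar x)\setminus\{\bar y\}$ consists of $s\ge0$ nondegenerate points $z^1,\dots,z^s$. Their local value functions are denoted by $\varphi_1,\dots,\varphi_s$.
\item The linear map
\[
\Psi(u,v,w,M)\coloneqq\sum_{l\in I}u_l\nabla G_l(\bar\xi)+\sum_{j\in J\setminus\{0\}}v_j\nabla g_j(\bar\xi)+\sum_{i=1}^sw_i\nabla(f-\varphi_i)(\bar\xi)-\Gamma(M)
\]
is injective on $\R^I\times\R^{J\setminus\{0\}}\times\R^s\times(W\otimes U)$.
\end{enumerate}
\end{definition}

RIC imposes no lower-level CQ at $\bar y$. Its purpose is to single out a subset of the feasible set that is described by regular constraints.

\begin{theorem}\label{thm:ric}
Let $\bar\xi$ be an inf-compact local minimizer of \eqref{BP} at which RIC holds. Then
\begin{equation}\label{eq:matrix}
\nabla F(\bar\xi)+\Psi(u,v,w,M)=0
\end{equation}
has a unique solution with $M\in W\otimes U$, and this solution has $u\ge0$ and $w\ge0$. The KKT rank is at most $\nu$, and
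\begin{equation}\label{eq:count}
(\nu-1)(k+1)+\omega+s+|I|\le n.
\end{equation}
\end{theorem}

\begin{proof}
Consider the constraints
\[
G(\xi)\le0,\qquad g_j(\xi)=0\ \ (j\in J\setminus\{0\}),\qquad f(\xi)\le\varphi_i(x)\ \ (i\le s),\qquad\cS(A(\xi))=0.
\]
Their solutions near $\bar\xi$ are feasible for \eqref{BP}. Indeed, otherwise we obtain \eqref{eq:better} for a sequence of solutions $\xi_t$. The case $z=z^i$ contradicts $f\le\varphi_i$, and the case $z=\bar y$ contradicts Lemma \ref{lem:growth}(b). Thus $\bar\xi$ minimizes $F$ locally subject to these constraints. Condition (iii) is LICQ for them, and \eqref{eq:matrix} is their KKT system. Since $\Lambda$ spans $U$, the KKT rank is at most $\nu$. Finally, (iii) gives $|I|+|J|-1+s+k\nu\le n+m$, and inserting $|J|=m-k+\nu+\omega$ yields \eqref{eq:count}.
\end{proof}

The next result relates the KKT rank to the matrix $M$.

\begin{proposition}\label{prop:rank}
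Let the assumptions of Theorem \ref{thm:ric} hold.
\begin{enumerate}[label=(\alph*)]
\item If any $m-k$ columns of $A$ are linearly independent, the KKT rank is at least $\rank M$.
\item If $M=0$ or the row space of $M$ contains a positive vector, the KKT rank is at most $\rank M$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let \eqref{eq:kkt} hold. The columns of $A$ in the support of $\lambda^\alpha$ are linearly dependent. So there are more than $m-k$ of them, and they span $W^\perp$. Hence $d^\alpha\in W$. A term with weight $w_i$ that belongs to the point $\bar y$ equals $-w_i\sum_{j\ge1}\mu^i_j\nabla g_j(\bar\xi)$ and can be absorbed into $v$. Each of the other such terms is a multiple of one of the vectors $\nabla(f-\varphi_i)(\bar\xi)$. Uniqueness in \eqref{eq:matrix} gives $M=\sum_\alpha d^\alpha(\lambda^\alpha)^\top$.

(b) The row space of $M$ has a basis of positive vectors, which we scale to lie in $\Lambda$. Expanding $M$ in this basis gives \eqref{eq:kkt} with $\kappa=\rank M$ and $d^\alpha\in W$.
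\end{proof}

\begin{remark}
RIC does not involve $F$, but the objective is essential for its genericity. For $f=y^4+x_1y^2+x_2y$ without constraints, the origin is feasible and violates SOSC, and such a point persists under small perturbations. Thus RIC cannot hold generically at all feasible points.
\end{remark}

\section{Genericity at local minimizers}\label{sec:gen}
The aim of this section is to prove the following theorem.

\begin{theorem}\label{thm:generic}
For generic data, every inf-compact local minimizer of \eqref{BP} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item RIC holds.
\item If $k\ge1$ and $\nu\ge2$, then $\omega\ge2$.
\item Any $m-k$ columns of $A$ are linearly independent. The matrix $M$ in \eqref{eq:matrix} has rank $\min\{k,\nu\}$ and its columns lie in $K$. If $k\ge1$, its row space contains a positive vector.
\item The KKT rank equals $\min\{k,\nu\}$ and is at most $\max\{1,\lfloor\sqrt{n-1}\rfloor\}$.
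\end{enumerate}
\end{theorem}

We do not classify lower-level singularities. Instead, we obtain a multiplier $\ell$ on a space of Taylor polynomials, show that it is generically strictly complementary, and prove that this is incompatible with a failure of SOSC.

\subsection{Taylor polynomials of the lower level}
Put $N\coloneqq2(n+m)+6$ and fix an index set $J\ni0$. Let $\cP$ be the space of tuples $q=(q_j)_{j\in J}$ of polynomials on $\R^m$ of degree at most $N$ with $q_0(0)=0$. Let $\pi(\xi)\in\cP$ be the Taylor polynomial at $0$ of $d\mapsto(h_j(\xi,y+d))_{j\in J}$. We write
\[
\sigma_q\coloneqq\max_jq_j,\qquad\alpha_i(q)\coloneqq\liminf_{d\to0}\frac{\sigma_q(d)}{\norm d^{2i}},\qquad K_q\coloneqq\{\theta\mid\nabla q_j(0)^\top\theta\le0\ \ \forall j\}.
\]
For rational $\rho\in(0,\frac12]$, define the closed semialgebraic sets
\begin{align*}
\cM&\coloneqq\{q\in\cP\mid q(0)=0,\ \sigma_q(d)\ge\norm d^N\text{ on }B(0,\rho)\},\\
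\cE&\coloneqq\{q\in\cP\mid q(0)=0,\ \sigma_q(d)\ge\norm d^{N-3}\text{ on }B(0,\rho)\}\subseteq\cM.
\end{align*}

\begin{lemma}\label{lem:finite}
For generic data and every inf-compact feasible point $\bar\xi$, the set $S(\bar x)$ is finite, and $\pi(\bar\xi)\in\cE$ for $J=J(\bar y)$ and some $\rho$.
\end{lemma}

\begin{proof}
Let $Z_i$ be the semialgebraic set of all $q$ with $q(0)=0$ and $\alpha_1(q)=\dots=\alpha_i(q)=0$. Adding $t\norm d^{2i}$ to every component preserves $Z_{i-1}$ and increases $\alpha_i$ by $t$. Hence $\dim Z_i<\dim Z_{i-1}$, and $Z_{n+m+1}$ has codimension larger than $n+m$ in $Z_0$. By Proposition \ref{prop:thom}, generically the Taylor polynomial of $(g_j(x,z+\cdot)-g_j(x,z))_{j\in J}$ avoids $Z_{n+m+1}$ for all $(x,z)$ and all $J$.

For $z\in S(\bar x)$ we have $\max_{j\in J(z)}h_j(\bar\xi,z+d)\ge0$ for small $d$. The numbers $\alpha_1,\dots,\alpha_{n+m+1}$ at $z$ are therefore nonnegative and not all zero. So the maximum is at least $c\norm d^{N-4}$ near $0$, for some $c>0$. Thus $z$ is isolated in the compact set $S(\bar x)$. The choice $z=\bar y$ gives the second claim.
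\end{proof}

Next, we give a criterion for tangent vectors to $\cM$. Let $E\in\cP$ have all components equal to $\norm d^2$.

\begin{lemma}\label{lem:tangent}
Let $q\in\cE$ and $e\in\cP$. Suppose that, along a sequence $t\downarrow0$, there are $q^t=q+te+o(t)$ with $q^t(0)=0$ and $\sigma_{q^t}\ge0$ on a neighborhood of $0$ independent of $t$. Then $e\in T_\cM(q)$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. It suffices to show that $\hat q\coloneqq q^t+\epsilon tE\in\cM$ for small $t$. Let $d\in B(0,\rho)$. If $\norm d^{N-2}\le\epsilon t$, then $\sigma_{\hat q}(d)\ge\epsilon t\norm d^2\ge\norm d^N$. Otherwise $\norm d^{N-3}\ge(\epsilon t)^{(N-3)/(N-2)}$, and so $\sigma_{\hat q}(d)\ge\norm d^{N-3}-O(t)\ge\frac12\norm d^{N-3}\ge\norm d^N$.
\end{proof}

Moving the base point of $q$ in a direction $\theta\in\R^m$ has the infinitesimal effect
\[
V_\theta q\coloneqq\big((\nabla q_j(\cdot)-\nabla q_j(0))^\top\theta\big)_{j\in J}\in\cP.
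\]
The following two lemmas are the core of the argument.

\begin{lemma}\label{lem:tilt}
Let $q\in\cE$ and let $\ell\in\cP^*$ be nonnegative on $T_\cM(q)$. Then $\ell(e)=0$ for some $e\in T_\cM(q)$ that equals either $E$ or $V_\theta q$ with $\theta\in K_q\setminus\{0\}$.
\end{lemma}

\begin{proof}
Clearly $E\in T_\cM(q)$. Define $b\in\R^m$ by $b^\top\theta=\ell(V_\theta q)$. For small $\tau>0$, put $\eta\coloneqq\tau^{1/N}$ and
\[
q_j^\tau(d)\coloneqq q_j(d)-\tau\norm d^2+\tau\eta\,b^\top d.
\]
Let $d_\tau$ minimize $\sigma_{q^\tau}$ on $B(0,\rho)$. Comparison with $d=0$ gives
\begin{equation}\label{eq:tilt}
\norm{d_\tau}^{N-3}\le\sigma_q(d_\tau)\le\tau\norm{d_\tau}^2-\tau\eta\,b^\top d_\tau.
\end{equation}
Hence $\norm{d_\tau}=O(\tau^{1/(N-3)})=o(\eta)$. With $t\coloneqq\tau+\norm{d_\tau}$, it follows from \eqref{eq:tilt} that $b^\top d_\tau\le\norm{d_\tau}^2/\eta=o(t)$ and $\sigma_q(d_\tau)=o(t)$. Choose a sequence $\tau\downarrow0$ along which $(\tau,d_\tau)/t\to(\beta,\theta)$. Then $\beta+\norm\theta=1$, $b^\top\theta\le0$ and $\theta\in K_q$.

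Now let $\tilde q^\tau\coloneqq q^\tau(d_\tau+\cdot)-q^\tau(d_\tau)$. For small $\tau$ and $d\in B(0,\rho/2)$ we have
\[
\sigma_{\tilde q^\tau}(d)\ge\sigma_{q^\tau}(d_\tau+d)-\sigma_{q^\tau}(d_\tau)\ge0.
\]
Moreover, $\tilde q^\tau=q+t(V_\theta q-\beta E)+o(t)$. By Lemma \ref{lem:tangent}, $V_\theta q-\beta E\in T_\cM(q)$, and so $0\le b^\top\theta-\beta\ell(E)$. Both $b^\top\theta$ and $-\beta\ell(E)$ are nonpositive, so both vanish. Take $e=E$ if $\beta>0$ and $e=V_\theta q$ if $\beta=0$.
\end{proof}

\begin{lemma}\label{lem:flow}
Let $\Sigma$ be a semialgebraic smooth manifold contained in $\cE_0\coloneqq\{q\in\cE\mid\alpha_1(q)=0\}$. Let $\Sigma'$ be the set of $q\in\Sigma$ for which $T_\Sigma(q)$ contains $E$ or some $V_\theta q$ with $\theta\in K_q\setminus\{0\}$. Then $\dim\Sigma'<\dim\Sigma$.
\end{lemma}

\begin{proof}
Otherwise one of the two semialgebraic alternatives holds on a nonempty open subset of $\Sigma$. If $E$ is tangent there, then $q+tE\in\Sigma$ for small $t$. This contradicts $\alpha_1(q+tE)=t$.

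In the second case we can select $\theta(q)$ smoothly on a smaller open set. Let $q^t\in\Sigma$ be an integral curve of the tangent field $q\mapsto V_{\theta(q)}q$, and put $\gamma(t)\coloneqq\int_0^t\theta(q^\tau)\,d\tau$. The curves $q^t$ and $q^0(\gamma(t)+\cdot)-q^0(\gamma(t))$ both start at $q^0$ and solve the linear equation $\dot q=V_{\dot\gamma(t)}q$, so they coincide. Consequently,
\[
\tfrac{d}{dt}\,q^0_j(\gamma(t))=\nabla q_j^t(0)^\top\theta(q^t)\le0\qquad\forall j.
\]
Thus $\sigma_{q^0}(\gamma(t))\le0$ although $\gamma(t)\ne0$ for small $t>0$. This contradicts $q^0\in\cE$.
\end{proof}

\subsection{A dimension count}
For a semialgebraic smooth manifold $\Sigma\subseteq\cP$, the conormal bundle
\[
\mathcal N(\Sigma)\coloneqq\{(q,\ell)\in\Sigma\times\cP^*\mid\ell=0\text{ on }T_\Sigma(q)\}
\]
has dimension $\dim\cP$. A semialgebraic subset of smaller dimension is called \textit{thin}.

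Let $\cB(\Sigma)$ consist of all $(q,\ell)\in\mathcal N(\Sigma)$ such that $q\in\cM$, $\ell\ge0$ on $T_\cM(q)$, and $\ell(e)=0$ for some $e\in T_\cM(q)\setminus T_\Sigma(q)$. This set is thin. Indeed, an arbitrarily small change of $\ell$ within its conormal space makes $\ell(e)$ negative, so each fiber has empty interior.

\begin{lemma}\label{lem:count}
Let $\Sigma$ and a thin set $\cB\subseteq\mathcal N(\Sigma)$ be given. For generic data the following holds. Let $\xi$, pairwise distinct points $z^1,\dots,z^s\ne y$, an index set $I'$ and nonempty sets $J_1,\dots,J_s\subseteq\{0,\dots,r\}$ satisfy
\[
\Theta(\xi,z^1,\dots,z^s)\coloneqq\big(\pi(\xi),\ (G_l(\xi))_{l\in I'},\ (h_j(\xi,z^i))_{i\le s,\,j\in J_i}\big)\in\Sigma\times\{0\}.
\]
Consider the following linear system in $u_0\in\R$, $u\in\R^{I'}$, $\mu^i\in\R^{J_i}$ and $\ell$:
\begin{equation}\label{eq:fj}
\begin{gathered}
u_0\nabla F(\xi)+\sum_{l\in I'}u_l\nabla G_l(\xi)-\sum_{i=1}^s\nabla_\xi h_{\mu^i}(\xi,z^i)=\pi'(\xi)^*\ell,\\
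\nabla_zh_{\mu^i}(\xi,z^i)=0\quad(i\le s),\qquad(\pi(\xi),\ell)\in\mathcal N(\Sigma).
\end{gathered}
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item The map $\Theta$ is transversal to $\Sigma\times\{0\}$. Equivalently, the only solution with $u_0=0$ is zero.
\item If a solution has $u_0=1$ and positive $u,\mu^1,\dots,\mu^s$, then:
\begin{enumerate}[label=(\arabic*)]
\item $(\pi(\xi),\ell)\notin\cB$;
\item $G_l(\xi)\ne0$ for $l\notin I'$, and $h_j(\xi,z^i)\ne0$ for $j\notin J_i$;
\item the vectors $\nabla_zh_j(\xi,z^i)$, $j\in J_i$, have rank $\min\{m,|J_i|-1\}$, and the form $\nabla^2_{zz}h_{\mu^i}(\xi,z^i)$ is nonsingular on their orthogonal complement;
\item there are no $z\notin\{y,z^1,\dots,z^s\}$ and $0\ne\mu\ge0$ with $\nabla_zh_\mu(\xi,z)=0$ and $\mu_jh_j(\xi,z)=0$ for all $j$.
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
There are countably many choices of $s$ and of the index sets, so we fix one and use jets of order $N+1$. The quantities $\pi(\xi)$, $G(\xi)$, $\nabla F(\xi)$ and the values, $z$-gradients and $z$-Hessians of all $h_j$ at all $(\xi,z^i)$ are independent linear coordinates on $\mathcal J_s$. Hence (a) follows from Proposition \ref{prop:thom}.

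For (b), consider the semialgebraic set of all tuples $(\text{jet},\ell,u,\mu)$ satisfying the hypotheses. We count its dimension. The pair $(\pi(\xi),\ell)$ has $\dim\cP$ degrees of freedom, as many as an unrestricted $\pi(\xi)$. Each entry of $u$ or $\mu^i$ makes up for one vanishing function value. The equations $\nabla_zh_{\mu^i}=0$ determine one gradient at each $z^i$, and the first equation determines $\nabla F(\xi)$. All other coordinates are free. The dimension is thus $\dim\mathcal J_s-(n+m+sm)$.

A failure of (1) restricts $(\pi(\xi),\ell)$ to a thin set. A failure of (2) or (3) restricts free coordinates to a set of lower dimension. In each case the projection to $\mathcal J_s$ has codimension larger than $n+m+sm$ and is generically missed.

For (4), pass to $\mathcal J_{s+1}$, fix the support $J'$ of $\mu$ and normalize $\sum_j\mu_j=1$. This adds $|J'|+m$ independent equations and $|J'|-1$ parameters. The codimension grows by $m+1$, whereas the threshold in Proposition \ref{prop:thom} grows by $m$.
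\end{proof}

\subsection{Proof of Theorem \ref{thm:generic}}
For every $J$ and $\rho$, fix a semialgebraic Whitney stratification of $\cM$ compatible with $\cE_0$. We require the conclusion of Lemma \ref{lem:finite}, and that of Lemma \ref{lem:count} for the following countably many pairs.
\begin{itemize}
\item The manifold $\Sigma$ is a stratum. The thin set is $\cB(\Sigma)$, enlarged in the case $\Sigma\subseteq\cE_0$ by all pairs with $q\in\Sigma'$.
\item The manifold is $\Sigma_*=\{q\mid q(0)=0,\ \rank(\nabla q_j(0))_{j\in J_+}=m-k\}$ for some $J_+\subseteq J$ and $k$. Its conormal vectors are
\begin{equation}\label{eq:conormal}
\ell(e)=\sum_{j\in J_+}M_j^\top\nabla e_j(0)-\sum_{j\in J\setminus\{0\}}v_je_j(0),\qquad M\in W\otimes U,
\end{equation}
where $U$ and $W$ are the kernels of $(\nabla q_j(0))_{j\in J_+}$ and of its transpose. The thin set is $\cB(\Sigma_*)$, enlarged by all pairs for which $\rank M<\min\{\dim W,\dim U\}$ or some $m-k$ of these gradients are dependent.
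\end{itemize}
This defines a residual set of data. For such data, let $\bar\xi$ be an inf-compact local minimizer. Take $J=J(\bar y)$ and $\rho$ with $q\coloneqq\pi(\bar\xi)\in\cE$, and let $\Sigma$ be the stratum containing $q$. Write $\pi'=\pi'(\bar\xi)$.

\medskip\noindent\textit{Step 1: A primal necessary condition.}
Suppose that $\dot\xi$ satisfies
\begin{equation}\label{eq:descent}
\pi'\dot\xi\in T_\cM(q)+T_\Sigma(q),\qquad\nabla F(\bar\xi)^\top\dot\xi<0,\qquad\nabla G_l(\bar\xi)^\top\dot\xi<0\quad(l\in I).
\end{equation}
We claim that there are $z\in S(\bar x)\setminus\{\bar y\}$ and $\mu\in\Lambda(z)$ with
\begin{equation}\label{eq:block}
\nabla_\xi h_\mu(\bar\xi,z)^\top\dot\xi\le0,
\end{equation}
and that, if $K(z)=\{0\}$, this inequality holds for every $\mu\in\Lambda(z)$.

Regular normals to $\cM$ are orthogonal to the stratum through their base point. By Whitney's condition (a), the limiting normals at $q$ are therefore orthogonal to $T_\Sigma(q)$. This has two consequences. First, $T_\Sigma(q)$ lies in the Clarke tangent cone \cite[Theorem 6.28]{RW}, and so $T_\cM(q)+T_\Sigma(q)=T_\cM(q)$. Second, since $\pi$ is transversal to $\Sigma$, no nonzero limiting normal lies in $\ker\pi'^*$. Hence $\operatorname{dist}(\xi,\pi^{-1}(\cM))\le C\operatorname{dist}(\pi(\xi),\cM)$ near $\bar\xi$ \cite[Example 9.44]{RW}. So there is a sequence $\xi_t=\bar\xi+t\dot\xi+o(t)$, $t\downarrow0$, with $\pi(\xi_t)\in\cM$.

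For small $t$ we have $G(\xi_t)\le0$, $g(\xi_t)\le0$ and $F(\xi_t)<F(\bar\xi)$. Thus $y_t\notin S(x_t)$, and we obtain \eqref{eq:better}. The uniform estimate $\max_{j\in J}h_j(\xi_t,y_t+d)\ge\norm d^N-C\norm d^{N+1}$ shows that $z\ne\bar y$.

If \eqref{eq:block} failed for all $\mu\in\Lambda(z)$, separation would give $\dot z$ with $\nabla h_j(\bar\xi,z)^\top(\dot\xi,\dot z)>0$ for all $j\in J(z)$. Then
\[
h_j(\bar\xi,z_t-t\dot z)=h_j(\xi_t,z_t)-t\nabla h_j(\bar\xi,z)^\top(\dot\xi,\dot z)+o(t)<0\qquad\forall j\in J(z),
\]
contradicting $z\in S(\bar x)$. If $K(z)=\{0\}$, then \eqref{eq:better} forces $z_t-z=O(t)$. For every $\mu\in\Lambda(z)$ we then get $0\ge h_\mu(\xi_t,z_t)=t\nabla_\xi h_\mu(\bar\xi,z)^\top\dot\xi+o(t)$. The claim follows.

\medskip\noindent\textit{Step 2: The other lower-level solutions.}
Consider the finitely many linear forms $\nabla F(\bar\xi)$, $\nabla G_l(\bar\xi)$ with $l\in I$, and $-\nabla_\xi h_\mu(\bar\xi,z)$ with $z\in S(\bar x)\setminus\{\bar y\}$ and $\mu$ a vertex of $\Lambda(z)$. By Step 1, they are not simultaneously negative at any vector of the subspace $\pi'^{-1}(T_\Sigma(q))$. By Gordan's theorem, a convex combination of them vanishes on this subspace. After discarding zero entries, we obtain a nonzero solution of \eqref{eq:fj} with $u_0\ge0$ and positive $u$ and $\mu^i$.

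By Lemma \ref{lem:count}(a) we can take $u_0=1$, and the solution is then unique. Parts (2) and (4) give $I'=I$, $J_i=J(z^i)$ and $S(\bar x)=\{\bar y,z^1,\dots,z^s\}$.

Suppose that $|J_i|\ge m+2$. By (3) and the positivity of $\mu^i$, we have $K(z^i)=\{0\}$, and $\Lambda(z^i)$ contains some $\mu$ that is not proportional to $\mu^i$. By the last claim of Step 1, we may repeat the argument with this single $\mu$ in place of the vertices of $\Lambda(z^i)$. This gives a second solution with $u_0=1$, which is impossible.

So the gradients in (3) have rank $|J_i|-1$. As $\mu^i$ is positive and $0\in J_i$, LICQ and strict complementarity hold at $z^i$. The second-order necessary condition and (3) then give SOSC. This proves part (ii) of RIC.

\medskip\noindent\textit{Step 3: SOSC at $\bar y$.}
Let $e\in T_\cM(q)$ and $\epsilon>0$. By the transversality of $\Theta$, there are $\dot\xi$ and $\dot z^i$ with
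\[
\pi'\dot\xi\in e+T_\Sigma(q),\qquad\nabla G_l(\bar\xi)^\top\dot\xi=-\epsilon\ \ (l\in I),\qquad\nabla h_j(\bar\xi,z^i)^\top(\dot\xi,\dot z^i)=\epsilon\ \ (j\in J_i).
\]
Then \eqref{eq:block} fails for all $z^i$ and $\mu\in\Lambda(z^i)$, so $\nabla F(\bar\xi)^\top\dot\xi\ge0$. By \eqref{eq:fj}, this reads $\ell(e)+O(\epsilon)\ge0$. Hence $\ell\ge0$ on $T_\cM(q)$.

Assume that $\alpha_1(q)=0$, so that $\Sigma\subseteq\cE_0$. Since $(q,\ell)\notin\cB(\Sigma)$, the vector provided by Lemma \ref{lem:tilt} lies in $T_\Sigma(q)$. Thus $q\in\Sigma'$, which was excluded. Therefore $\alpha_1(q)>0$, and Lemma \ref{lem:growth}(a) gives part (i) of RIC.

\medskip\noindent\textit{Step 4: The matrix multiplier.}
Let $\Sigma_*$ be formed with the actual $J_+$ and $k$ of $\bar\xi$. Lemmas \ref{lem:growth}(b) and \ref{lem:tangent}, applied to curves in $\Sigma_*$, show that $T_{\Sigma_*}(q)\subseteq T_\cM(q)$. So $\ell$ vanishes on $T_{\Sigma_*}(q)$ and has the form \eqref{eq:conormal}. In particular, $\pi'^*\ell=\Gamma(M)-\sum_jv_j\nabla g_j(\bar\xi)$, and \eqref{eq:fj} becomes \eqref{eq:matrix}.

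We now apply Lemma \ref{lem:count} to $\Sigma_*$ with the same multipliers. Its part (a) gives part (iii) of RIC, so assertion (a) is proved. Its part (b) gives the first two statements in (c) and
\begin{equation}\label{eq:strict}
\ell(e)>0\qquad\forall e\in T_\cM(q)\setminus T_{\Sigma_*}(q).
\end{equation}

\medskip\noindent\textit{Step 5: Proof of (b).}
Suppose that $k\ge1$, $\nu\ge2$ and $\omega\le1$. Then $W=K\cup(-K)$. For $\lambda\in U$, let $H_\lambda$ be the symmetric operator on $W$ that represents the form $\frac12\nabla^2_{yy}L(\bar\xi,\lambda)$. The eigenvalue of a common eigenvector of all $H_\lambda$ is a linear function of $\lambda$, and at most $k$ functions arise in this way. As $\nu\ge2$, there is a linear function $c$ on $U$, positive on $\Lambda$, such that no positive multiple of $c$ is among them. By SOSC we can scale $c$ so that
\[
\min_{d\in W,\ \norm d=1}\ \max_{\lambda\in\Lambda}\ \frac{d^\top H_\lambda d}{c(\lambda)}=1.
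\]
Let $\theta$ attain the minimum and put $\tilde H_\lambda\coloneqq H_\lambda-c(\lambda)\,\mathrm{id}$. Then $\max_{\lambda\in\Lambda}d^\top\tilde H_\lambda d\ge0$ on $W$, and $\theta^\top\tilde H_\lambda\theta\le0$ on $\Lambda$. Define $R\in W\otimes U$ by $R\lambda\coloneqq2\tilde H_\lambda\theta$ for $\lambda\in U$. By the choice of $c$, we have $R\ne0$. For $d\in W$ and $t\in\R$, the identity
\[
d^\top H_\lambda d+t\,d^\top R\lambda=(d+t\theta)^\top\tilde H_\lambda(d+t\theta)-t^2\theta^\top\tilde H_\lambda\theta+c(\lambda)\norm d^2
\]
yields
\begin{equation}\label{eq:twosided}
\max_{\lambda\in\Lambda}\big(d^\top H_\lambda d+t\,d^\top R\lambda\big)\ge\norm d^2\min_\Lambda c.
\end{equation}

Let $e_j(d)\coloneqq R_j^\top d$ for $j\in J_+$ and $e_j\coloneqq0$ otherwise. We claim that $\sigma_{q+te}(d)\ge0$ for all $(t,d)$ near $(0,0)$. If not, take a sequence $(t,d)\to(0,0)$ with $\sigma_{q+te}(d)<0$. The vectors $d/\norm d$ accumulate only in $K\subseteq W$. So the projection $\hat d$ of $d$ onto $W$ satisfies $d-\hat d=o(\norm d)$, and also $R^\top d=R^\top\hat d$. Uniformly in $\lambda\in\Lambda$, we get
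\[
0>\sum_j\lambda_j(q_j+te_j)(d)=\hat d^\top H_\lambda\hat d+t\,\hat d^\top R\lambda+o(\norm d^2),
\]
contrary to \eqref{eq:twosided}. By Lemma \ref{lem:tangent}, both $e$ and $-e$ lie in $T_\cM(q)$. They do not lie in $T_{\Sigma_*}(q)$, since $R\ne0$. This contradicts \eqref{eq:strict}.

\medskip\noindent\textit{Step 6: Proof of (c) and (d).}
Let $i\in J_+$ and $j\in J_0$, and let $e$ have the single nonzero component $e_i=-q_j$. If $t\ge0$ and all components of $q+te$ are negative at a point, then so are all components of $q$. Hence $e\in T_\cM(q)$ by Lemma \ref{lem:tangent}. Since $a_j\notin W^\perp$ and $U$ contains a positive vector, $e\notin T_{\Sigma_*}(q)$. By \eqref{eq:strict}, $a_j^\top M_i<0$. So the columns of $M$ lie in $K$, and $-M^\top a_j$ is a positive vector in the row space for each $j\in J_0$. If $J_0=\emptyset$ and $k\ge1$, then $\nu=1$ by (b), and the row space is $U$. This completes (c).

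By Proposition \ref{prop:rank}, the KKT rank is $\kappa=\min\{k,\nu\}$. If $\kappa\ge2$, then (b) and \eqref{eq:count} give $(\kappa-1)(\kappa+1)+2\le n$, that is, $\kappa\le\sqrt{n-1}$.\qed

\section{Comparison to existing problem qualifications}\label{sec:comp}
The existing stationarity systems require a Lipschitz continuous value function. In this section we therefore consider inf-compact points $\bar\xi$ such that lower-level MFCQ holds at every $z\in S(\bar x)$. Then $\varphi$ is Lipschitz continuous near $\bar x$, and by \cite{GD} its Clarke subdifferential satisfies
\begin{equation}\label{eq:gd}
\partial\varphi(\bar x)\subseteq\conv\{\nabla_xL(\bar x,z,\mu)/\mu_0\mid z\in S(\bar x),\ \mu\in\Lambda(z)\}.
\end{equation}
The point $\bar\xi$ is \textit{weakly stationary} for the combined reformulation of \cite{YZ10} if
\begin{multline}\label{eq:weak}
\nabla\big[\nabla_yL(\cdot,\lambda)^\top d\big](\bar\xi)\in\nabla F(\bar\xi)+\sum_{l\in I}u_l\nabla G_l(\bar\xi)+\sum_{j\in J\setminus\{0\}}v_j\nabla g_j(\bar\xi)\\
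+w\big(\nabla f(\bar\xi)-\partial\varphi(\bar x)\times\{0\}\big)
\end{multline}
holds for some $\lambda\in\Lambda$, $u\ge0$, $w\ge0$, $v$ and $d$ with $\lambda_ja_j^\top d=0$ for $j\ge1$. Clarke, Mordukhovich and strong stationarity add sign conditions to this system. The KKT reformulation corresponds to $w=0$, and the KKT conditions of \eqref{LLVFR} correspond to $d=0$ and $v\ge0$.

\begin{proposition}\label{prop:compare}
Under the above assumptions, a KKT point of \eqref{LLVFR} has KKT rank $0$, and a weakly stationary point has KKT rank at most $1$.
\end{proposition}

\begin{proof}
Insert \eqref{eq:gd} into \eqref{eq:weak}. The remaining condition $\lambda_0a_0^\top d=0$ follows from $\sum_j\lambda_ja_j=0$.
\end{proof}

\subsection{LLVFR-subMFC and partial calmness}
Partial calmness is known to be restrictive \cite{HS}. For generic data, the following restriction applies to it and to every other problem qualification for \eqref{LLVFR}.

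\begin{corollary}
For generic data, let $\bar\xi$ be an inf-compact local minimizer with lower-level MFCQ on $S(\bar x)$. Assume that $K\ne\{0\}$, which is the case if fewer than $m$ lower-level constraints are active. Then $\bar\xi$ is not a KKT point of \eqref{LLVFR}. In particular, LLVFR-subMFC and partial calmness both fail at $\bar\xi$, whereas RIC holds.
\end{corollary}

\begin{proof}
The number of active constraints is $|J|-1\ge m-k$, so $k\ge1$ if it is less than $m$. If $k\ge1$, the KKT rank is positive by Theorem \ref{thm:generic}, and Proposition \ref{prop:compare} applies. LLVFR-subMFC implies the KKT conditions of \eqref{LLVFR} by \cite[Section 5]{KFZ}. Under partial calmness, $\bar\xi$ locally minimizes $F+w(f-\varphi)$ subject to $G\le0$ and $g\le0$ for some $w\ge0$ \cite{YZ95}. These constraints satisfy LICQ in $(x,y)$ by RIC, so the KKT conditions follow again.
\end{proof}

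\subsection{The KKT reformulation and the combined reformulation}
In view of \cite{KYYZ}, one might expect that KKT rank $1$ is always sufficient for generic data. By Theorem \ref{thm:generic} this is true for $n\le4$. The next theorem shows that it is false in general.

\begin{theorem}\label{thm:sharp}
Let $3\le\nu\le k+1$, $\omega\ge2$ and $n=(\nu-1)(k+1)+\omega$. For $p=0$ and suitable $m$ and $r$, there is a nonempty open set of data for which \eqref{BP} has an inf-compact strict local minimizer of type $(k,\nu,\omega)$ and KKT rank $\min\{k,\nu\}$. At this minimizer $S(\bar x)=\{\bar y\}$, and lower-level MFCQ and SOSC hold.
\end{theorem}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $n\ge8$. The least number that, for all $m$, $p$ and $r$, generically bounds the KKT rank of all inf-compact local minimizers is $\lfloor\sqrt{n-1}\rfloor$. Moreover, for suitable $m$ and $r$, there is a nonempty open set of problems with an inf-compact strict local minimizer at which lower-level MFCQ holds on $S(\bar x)$ and \eqref{eq:weak} has no solution.
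\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:generic}. For $n\ge10$, apply Theorem \ref{thm:sharp} with $k=\nu=\lfloor\sqrt{n-1}\rfloor$ and $\omega=n+1-k^2$. For $n\in\{8,9\}$, take $(k,\nu,\omega)=(2,3,n-6)$. The resulting open set meets every residual set. The last claim follows from Proposition \ref{prop:compare}.
\end{proof}

\section{Final remarks}
For smooth inequality constrained bilevel programs, RIC holds generically at all inf-compact local minimizers. The KKT system that it yields has a matrix multiplier. The established reformulations restrict the rank of this matrix to $0$ or $1$, whereas rank $\lfloor\sqrt{n-1}\rfloor$ occurs on open sets of problems for every $n\ge8$. On these sets no weakening of a problem qualification can help, because the stationarity system itself is violated.

Some questions remain open. For $n\in\{5,6,7\}$, we do not know whether KKT rank $2$ occurs on an open set. Equality constraints are not covered, since splitting them into two inequalities produces nongeneric data. Finally, the nonlinear program in the proof of Theorem \ref{thm:ric} is smooth and satisfies LICQ, so it would be of interest to identify it numerically.

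\begin{thebibliography}{99}
\bibitem{An} M. Anitescu, Degenerate nonlinear programming with a quadratic growth condition, SIAM J. Optim. 10 (2000), 1116--1135.
\bibitem{BYYZ} K. Bai, W. Yao, J.J. Ye and J. Zhang, Directional first order approach for a class of bilevel programs, arXiv:2602.22573 (2026).
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, 1998.
\bibitem{De} S. Dempe, Foundations of Bilevel Programming, Kluwer, 2002.
\bibitem{DGJ} S. Dempe, H. G\"unzel and H.Th. Jongen, On reducibility in bilevel problems, SIAM J. Optim. 20 (2009), 718--727.
\bibitem{DIL} D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016), 513--534.
\bibitem{Fi} A.V. Fiacco, Sensitivity analysis for nonlinear programming using penalty methods, Math. Program. 10 (1976), 287--311.
\bibitem{GD} J. Gauvin and F. Dubeau, Differential properties of the marginal function in mathematical programming, Math. Program. Stud. 19 (1982), 101--119.
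\bibitem{GG} M. Golubitsky and V. Guillemin, Stable Mappings and Their Singularities, Springer, 1973.
\bibitem{GJS} H. G\"unzel, H.Th. Jongen and O. Stein, Generalized semi-infinite programming: on generic local minimizers, J. Global Optim. 42 (2008), 413--421.
\bibitem{HS} R. Henrion and T. Surowiec, On calmness conditions in convex bilevel programming, Appl. Anal. 90 (2011), 951--970.
\bibitem{JHHZ} X. Jiang, C. He, M. Hong and S. Zhang, On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem, arXiv:2605.14409 (2026).
\bibitem{JS} H.Th. Jongen and V. Shikhman, Bilevel optimization: on the structure of the feasible set, Math. Program. 136 (2012), 65--89.
\bibitem{KFZ} I. K\"aming, A. Fischer and A.B. Zemkoho, A new problem qualification based on approximate KKT conditions for Lipschitzian optimization with application to bilevel programming, arXiv preprint (2024).
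\bibitem{KYYZ} R. Ke, W. Yao, J.J. Ye and J. Zhang, Generic property of the partial calmness condition for bilevel programming problems, SIAM J. Optim. 32 (2022), 604--634.
\bibitem{Mi} J.A. Mirrlees, The theory of moral hazard and unobservable behaviour: Part I, Rev. Econ. Stud. 66 (1999), 3--21.
\bibitem{RW} R.T. Rockafellar and R.J-B Wets, Variational Analysis, Springer, 1998.
\bibitem{YZ95} J.J. Ye and D.L. Zhu, Optimality conditions for bilevel programming problems, Optimization 33 (1995), 9--27.
\bibitem{YZ10} J.J. Ye and D.L. Zhu, New necessary optimality conditions for bilevel programs by combining the MPEC and value function approaches, SIAM J. Optim. 20 (2010), 1885--1905.
\end{thebibliography}

\appendix
\section{Examples with large KKT rank}\label{app}

\subsection{A family of quadratic forms}
Write $z=(z_1,z_2,\zeta)\in\R\times\R\times\R^{k-2}$ and let $C\coloneqq\{z\mid|z_2|\le2z_1\}$. We identify linear and quadratic forms on $\R^k$ with their restrictions to the points $z=(1,t,\zeta)$. Let $\cV$ be the $\nu$-dimensional space of quadratic forms with basis
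\[
\norm\zeta^2-t^2,\quad1,\quad t,\quad\zeta_1,\ \dots,\ \zeta_{\nu-3},
\]
and let $\cV_1$ be the affine hyperplane on which the first coefficient equals $1$. Let $\mathcal H$ be the space of linear maps $B$ that assign to each $Q\in\cV$ a linear form $BQ$ on $\R^k$.

The next lemma provides forms whose maximum is positive on $C\setminus\{0\}$ but becomes negative somewhere under every nonzero perturbation $B$ from a half-space.

\begin{lemma}\label{lem:model}
There are a polytope $\Pi\subset\cV_1$ of dimension $\nu-1$ and a linear function $\psi$ on $\mathcal H$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\max_{Q\in\Pi}Q(z)>0$ for all $z\in C\setminus\{0\}$.
\item If $B\ne0$ and $\psi(B)\le0$, then some $z\in\operatorname{int}C$ satisfies $\max_{Q\in\Pi}(Q+BQ)(z)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose open intervals $I_0,\dots,I_{\nu-3}$ with disjoint closures in $(-1,1)$. For small $\epsilon>0$, there is a curve $c:[-1,1]\to\R^{\nu-3}\times\{0\}\subseteq\R^{k-2}$ with Lipschitz constant $\frac12$ that vanishes at $\pm1$ and on $I_0$, and equals $\epsilon$ times the $i$th unit vector on $I_i$ for $i\ge1$. Let $\mathcal Q\subset\cV_1$ be the compact set of the forms
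\[
Q_\theta\coloneqq\norm{\zeta-c(\theta)}^2-(t-\theta)^2\quad(|\theta|\le1),\qquad Q_\pm\coloneqq\norm\zeta^2-(t\mp1)(t\mp2).
\]
Their maximum is nonnegative for $|t|\le2$, as one sees by using $Q_t$ for $|t|\le1$ and $Q_\pm$ otherwise. At $Z_\theta\coloneqq(\theta,c(\theta))$ with $|\theta|<1$, the form $Q_\theta$ vanishes and all other members of $\mathcal Q$ are negative. The same is true for $Q_\pm$ at $Z_\pm\coloneqq(\pm2,0)$. Define
\[
\psi(B)\coloneqq\int_{-1}^1BQ_\theta(Z_\theta)\,d\theta+BQ_+(Z_+)+BQ_-(Z_-).
\]

We first prove (b) with $\mathcal Q$ in place of $\Pi$. Suppose that $\psi(B)\le0$ and that no suitable $z$ exists. Taking $z=(1,t,\zeta)/\tau$ and using continuity, we obtain
\begin{equation}\label{eq:cover}
\max_{Q\in\mathcal Q}(Q+\tau BQ)(t,\zeta)\ge0\qquad\text{for all }\tau>0,\ |t|\le2\text{ and }\zeta.
\end{equation}
We must show that $B=0$. Letting $\tau\downarrow0$ at $Z_\theta$ and $Z_\pm$ shows that every term in $\psi(B)$ is nonnegative. Hence
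\begin{equation}\label{eq:holes}
BQ_\theta(Z_\theta)=0\quad(|\theta|<1),\qquad BQ_\pm(Z_\pm)=0.
\end{equation}
We also need the following consequence of \eqref{eq:cover}:
\begin{equation}\label{eq:second}
\text{if }BQ_\theta(t,\zeta)=\beta(\theta)^\top(\zeta-c(\theta))\text{ for all }\theta\in I_i,\text{ then }\beta=0\text{ on }I_i.
\end{equation}
To see this, suppose that $\beta(t)\ne0$ for some $t\in I_i$ and put $\zeta=c(t)-\tau\beta(t)/2$. Since $c$ is constant on $I_i$, for $\theta$ in a fixed neighborhood of $t$ we have
\[
(Q_\theta+\tau BQ_\theta)(t,\zeta)=\tfrac{\tau^2}4\norm{\beta(t)}^2-\tfrac{\tau^2}2\beta(\theta)^\top\beta(t)-(t-\theta)^2<0.
\]
The remaining members of $\mathcal Q$ are uniformly negative at $Z_t$. So \eqref{eq:cover} fails for small $\tau$.

Now let $P_\theta\coloneqq\norm\zeta^2-(t-\theta)^2$ for $\theta\in\R$, so that $P_\theta=Q_\theta$ on $I_0$. The polynomial $BP_\theta(t,0)$ is affine in $t$ and at most quadratic in $\theta$. By \eqref{eq:holes}, it vanishes for $t=\theta$. Thus it equals $(t-\theta)\chi(\theta)$ with an affine function $\chi$. From $Q_\pm=P_{\pm2}\mp\frac12\partial_\theta P_\theta|_{\theta=\pm2}$ we get $BQ_\pm(Z_\pm)=\pm\frac12\chi(\pm2)$, and so $\chi=0$. By \eqref{eq:second}, $BP_\theta=0$ on $I_0$. Hence $B$ annihilates the first three basis elements of $\cV$.

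For $\theta\in I_i$ with $i\ge1$, it follows that $BQ_\theta=-2\epsilon B\zeta_i$ does not depend on $\theta$. By \eqref{eq:holes}, this affine function vanishes on the segment $\{Z_\theta\mid\theta\in I_i\}$, so it has the form required in \eqref{eq:second}. Therefore $B\zeta_i=0$, and altogether $B=0$.

Finally, the set of $B$ with $\norm B=1$ and $\psi(B)\le0$ is compact. So finitely many points $z$ serve for all of them, with a uniform margin. By homogeneity, (b) holds for every compact set in a small neighborhood of $\conv\mathcal Q$. Let $\Pi\subset\cV_1$ be a polytope in this neighborhood that contains $\mathcal Q$ in its interior relative to $\cV_1$. Then $\Pi$ contains $\mathcal Q+\delta z_1^2$ for some $\delta>0$, which gives (a) for $z_1>0$. If $z\in C$ and $z_1=0$, then $Q(z)=\norm z^2$ for all $Q\in\cV_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
\noindent\textit{Step 1: The unperturbed problem.}
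Let $\iota_0$ be the first coefficient on $\cV$, and let $\iota_1,\dots,\iota_l\ge0$ be the facet inequalities of the cone $\R_+\Pi$. The map $\iota:\cV\to\R^{l+1}$ is injective, and its range $U$ contains a positive vector. Choose $Q^0,\dots,Q^l\in\cV$ with $\sum_j\iota_j(Q)Q^j=Q$ for all $Q\in\cV$. Choose $b_0,\dots,b_l\in\R^{l+1-\nu}$ such that the matrix with these columns has kernel $U$.

The lower-level variable is $y=(z,\eta)\in\R^k\times\R^{l+1-\nu}$. For the moment, let $x=(B,\gamma)\in\mathcal H\times\R^{l+\omega}$ and $\gamma_0\coloneqq0$. Recalling that $f=g_0$, define
\begin{align*}
g_j&\coloneqq b_j^\top\eta+Q^j(z)+BQ^j(z)+\gamma_j&&(0\le j\le l),\\
g_{l+1}&\coloneqq z_2-2z_1+\gamma_{l+1},\\
g_j&\coloneqq-z_2-2z_1+\gamma_j&&(l+2\le j\le l+\omega),\\
g_{l+\omega+1}&\coloneqq\norm y^2-1.
\end{align*}

Suppose that $g_j(0,y)\le0$ for all $j\ge0$. Then $z\in C$. Summing the first $l+1$ inequalities with the weights $\iota(Q)$ gives $Q(z)\le0$ for all $Q\in\Pi$, so $z=0$. Since the vectors $b_j$ span their space and admit a positive linear relation, also $\eta=0$. Hence $S(0)=\{0\}$.

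At the origin we have $J_+=\{0,\dots,l\}$, $K=C\times\{0\}$, $W=\R^k\times\{0\}$ and $\R_+\Lambda=\iota(\R_+\Pi)$. The type is thus $(k,\nu,\omega)$. MFCQ holds because $\iota_0=1$ on $\Pi$, and SOSC holds by Lemma \ref{lem:model}(a).

Identify the linear maps $U\to W$ with $\mathcal H$ by means of $\iota$, and put
\[
\Phi(\xi)\coloneqq\big(\cS(A(\xi)),\ g_1(\xi),\dots,g_{l+\omega}(\xi)\big)\in\mathcal H\times\R^{l+\omega}.
\]
Then $\Phi'(0)(\dot x,\dot y)=\dot x+\Xi\dot y$, where $\Xi\dot y=\big(Q\mapsto\nabla Q(\dot z),\ (a_j^\top\dot y)_{j=1}^{l+\omega}\big)$. The map $\Xi$ is injective. Indeed, $\Xi\dot y=0$ implies $a_0^\top\dot y=0$ by MFCQ. So $\dot y\in K$ and $Q(\dot z)=0$ for all $Q$, whence $\dot y=0$.

From now on, restrict $x$ to a linear complement of the range of $\Xi$. Its dimension is
\[
k\nu+l+\omega-(k+l+1-\nu)=n,
\]
and $\Phi'(0)$ becomes an isomorphism. We complete the data $D_0$ by the linear objective
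\[
F(\xi)\coloneqq\psi(\tilde B)-\sum_j\tilde\gamma_j,\qquad\text{where }(\tilde B,\tilde\gamma)=\Phi'(0)\xi.
\]

\medskip\noindent\textit{Step 2: The point persists.}
Let $D$ be uniformly $C^2$-close to $D_0$, and form $\Phi_D$ from $D$ with the same index sets and the same $\cS$. By the inverse function theorem, $\Phi_D$ has a unique zero $\xi_D=(x_D,y_D)$ near $0$, and this zero depends continuously on $D$. The last constraint keeps the lower-level feasible sets uniformly bounded.

For $D$ close to $D_0$ we have $S(x_D)=\{y_D\}$. Indeed, as $D\to D_0$, lower-level feasible points that are at least as good as $y_D$ converge to $0$ by Step 1, and so they equal $y_D$ by Lemma \ref{lem:growth}(b).

The matrix $A(\xi_D)$ has rank $m-k$, so its kernel and that of its transpose are close to $U$ and $W$. The former still contains a positive vector. The latter still contains a direction along which the constraints $l+1,\dots,l+\omega$ strictly decrease. Hence the type is unchanged. MFCQ is an open condition, and SOSC follows from Lemma \ref{lem:growth}. Since $\Phi_D'(\xi_D)$ is invertible, RIC holds at $\xi_D$.

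\medskip\noindent\textit{Step 3: Local minimality.}
Suppose that $\xi_D$ fails to be a strict local minimizer along a sequence $D_i\to D_0$. Then there are points $\xi_i=(x_i,y_i)\ne\xi_{D_i}$, feasible for $D_i$, with $\xi_i\to0$ and with objective value at most that of $\xi_{D_i}$. Put $t_i\coloneqq\norm{\xi_i-\xi_{D_i}}$. We may assume that $(\xi_i-\xi_{D_i})/t_i\to\dot\xi$, and then
\[
\Phi_{D_i}(\xi_i)/t_i\to(\dot B,\dot\gamma)\coloneqq\Phi'(0)\dot\xi\ne0.
\]
Feasibility gives $\dot\gamma\le0$, and the comparison of objective values gives $\psi(\dot B)\le\sum_j\dot\gamma_j$. Thus $\dot B\ne0$ and $\psi(\dot B)\le0$. Let $z\in\operatorname{int}C$ be given by Lemma \ref{lem:model}(b).

Regard $\dot B$ as a map $U\to W$ and put $\beta\coloneqq(Q^j(z))_{j=0}^l+\dot B^\top(z,0)\in\R^{l+1}$. For $Q\in\Pi$ we have $\beta^\top\iota(Q)=(Q+\dot BQ)(z)<0$. By separation, there is $\eta$ with $\beta_j+b_j^\top\eta<0$ for $0\le j\le l$.

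Let $A^i$ be the matrix $A(\xi_i)$ for the data $D_i$, and put $\hat z_i\coloneqq(z,0)-(A^i_{22})^{-\top}(A^i_{12})^\top(z,0)$. Then $\hat z_i\to(z,0)$ and
\[
(A^i)^\top\hat z_i=\cS(A^i)^\top(z,0)=t_i\dot B^\top(z,0)+o(t_i).
\]
For the step $d_i\coloneqq t_i\hat z_i+t_i^2(0,\eta)$ and the functions of $D_i$, Taylor expansion gives
\[
g_j(x_i,y_i+d_i)-g_j(x_i,y_i)=
\begin{cases}
t_i^2(\beta_j+b_j^\top\eta)+o(t_i^2),&0\le j\le l,\\
t_i\,a_j^\top(z,0)+o(t_i),&l<j\le l+\omega.
\end{cases}
\]
All these numbers are negative for large $i$, and the last constraint is inactive. So $y_i+d_i$ is lower-level feasible and better than $y_i$. This contradicts the feasibility of $\xi_i$.

\medskip\noindent\textit{Step 4: The KKT rank.}
Steps 2 and 3 apply on a nonempty open set of data. Choose $D_1$ in this set for which Theorem \ref{thm:generic} holds. At $\xi_{D_1}$, the matrix $M$ has the maximal possible rank $\min\{k,\nu\}$, and both hypotheses of Proposition \ref{prop:rank} are satisfied. The matrix $A(\xi_D)$ and the unique solution $M$ of \eqref{eq:matrix} depend continuously on $D$, so these three properties persist near $D_1$. Hence the KKT rank of $\xi_D$ equals $\min\{k,\nu\}$ on a neighborhood of $D_1$.\qed

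\end{document}
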